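\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,yhmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\amin}{\underline{\alpha}}
\newcommand{\amax}{\overline{\alpha}}
\newcommand{\svm}{\wideparen{f}_{D,\lambda,\bg}}

\title{Dimension-Free Optimal Learning with Anisotropic Gaussian SVMs}
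\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares SVMs with anisotropic Gaussian kernels on anisotropic Besov
classes. Hang and Steinwart proved that their excess risk is within a factor
$C(\log n)^{d+1}$ of the minimax rate, where $C$ depends on the dimension $d$. We remove
the logarithm for every positive smoothness. For smoothness above $1/2$ we also remove the
dependence on $d$: the SVM is minimax optimal up to a constant that depends only on the
range of the smoothness indices and on a bound for the input density. This holds for every
sample size, every finite or infinite dimension, and arbitrary weights on the coordinates.
A validation procedure attains the same rates adaptively, up to a variable selection term
that we show to be necessary.
\end{abstract}

\section{Introduction}

A kernel method learns only through the notion of similarity that its kernel encodes. When
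there are many input variables, they rarely matter equally, and the response is rarely
equally smooth in all of them. The usual remedy is a Gaussian kernel with one bandwidth per
variable. It is natural to ask how much this simple model loses against the best possible
estimator, in particular when the number of variables is large.

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d.\ sample from a distribution $\rP$ with
regression function $f^*$, and let $H_{\bg}$ be the reproducing kernel Hilbert space (RKHS)
of the Gaussian kernel with bandwidths $\bg=(\gamma_i)$. The least squares support vector
machine (SVM) is
\begin{equation}\label{eq:svm}
f_{D,\lambda,\bg}=\argmin_{f\in H_{\bg}}\ \lambda\|f\|_{H_{\bg}}^2
+\frac1n\sum_{j=1}^n\bigl(y_j-f(x_j)\bigr)^2 .
\end{equation}
Suppose that $f^*$ has Besov smoothness $\alpha_i\ge1$ in the $i$-th of $d$ variables, and
let $\alpha_0$ be the harmonic mean of the $\alpha_i$. Extending the isotropic analysis of
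\cite{ES13}, Hang and Steinwart \cite[Theorem 2]{HS21} bounded the excess risk of the
clipped SVM by
\begin{equation}\label{eq:old}
C(\log n)^{d+1}\,n^{-\frac{2\alpha_0}{2\alpha_0+d}},
\end{equation}
with $C$ depending on $d$. Logarithmic factors also appear in later work on SVMs
\cite{HaS21} and in results for Gaussian process priors \cite{BPD14,YT15,CR24}. In high
dimension they are not a small loss. Even for $C=1$, the bound \eqref{eq:old} exceeds one
once $d^2\log\log n\ge2\alpha_0\log n$, although $n^{-2\alpha_0/(2\alpha_0+d)}$ tends to
zero for all $d=o(\log n)$.

Our main result is that the whole factor $C(\log n)^{d+1}$ can be replaced by a constant
independent of both $n$ and $d$. The estimator is still \eqref{eq:svm}, and only its
parameters change. More generally, we allow an arbitrary weight for each coordinate and an
infinite number of coordinates. We determine the minimax risk of each such class up to
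constants, and we show that a single anisotropic Gaussian kernel attains it.

The proof rests on two observations. First, with regularization $e^{-L}$, a Gaussian kernel
of small bandwidth $\gamma$ reproduces frequencies up to order $\sqrt L/\gamma$. The bound
\eqref{eq:old} pays for these frequencies in the sample error but uses only those up to
$1/\gamma$ in the approximation error. Second, all remaining losses can be arranged to have
the form $C^m$, where $m$ counts the most influential coordinates. Relaxing the target
accuracy by a constant factor saves a factor of the same form.

Section \ref{sec:prelim} introduces the kernels and function classes. Section
\ref{sec:main} states the results and compares them with earlier work. Section
\ref{sec:error} contains the error analysis, Section \ref{sec:proofs} the proofs, and
Section \ref{sec:disc} a discussion. A univariate approximation lemma is proved in the
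Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $d\in\mathbb N\cup\{\infty\}$, $X=[0,1]^d$ and $Y=[-1,1]$. We write $\mu$ for the
product Lebesgue measure on $X$ and $\|\cdot\|_p$ for the norm of $L_p(\mu)$. The excess
risk of $f$ is $\cE(f)=\|f-f^*\|_{L_2(\rP_X)}^2$, and
$\wideparen f=\max\{-1,\min\{1,f\}\}$. Note that $\cE(\wideparen f)\le4$.

We fix $0<\amin\le\amax<\infty$ and put $r=\lfloor\amax\rfloor+1$. All smoothness indices
lie in $[\amin,\amax]$. Unless stated otherwise, $C$ denotes a constant that depends only
on $r$ and may change from line to line. Empty products equal one, and $\infty\cdot0=0$.

\subsection{Anisotropic Gaussian kernels and their RKHSs}

For $s>0$ let $H_{(s)}$ be the RKHS of $e^{-s(x-x')^2}$ on $\mathbb R$. For each
$z\in\mathbb R$, the functions
\begin{equation}\label{eq:onb}
x\mapsto\sqrt{(2s)^l/l!}\;(x-z)^l\,e^{-s(x-z)^2},\qquad l\in\mathbb N_0,
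\end{equation}
form an orthonormal basis of $H_{(s)}$, see \cite[Section 4.4]{SC08}. With
$\hat h(\xi)=\int h(x)e^{-\mathrm ix\xi}dx$, the norm is given by
\cite[Theorem 10.12]{Wen05} as
\begin{equation}\label{eq:fourier}
\|h\|_{H_{(s)}}^2=\frac1{2\pi}\sqrt{\frac s\pi}\int_{\mathbb R}|\hat h(\xi)|^2
e^{\xi^2/(4s)}\,d\xi .
\end{equation}
We allow $\gamma_i\in(0,\infty]$, with $I=\{i:\gamma_i<\infty\}$ finite. The kernel
$\exp(-\sum_{i\in I}|x_i-x_i'|^2/\gamma_i^2)$ then has the RKHS
$H_{\bg}=\bigotimes_{i\in I}H_{(\gamma_i^{-2})}$. We parametrize the bandwidths as follows.

\begin{definition}[Configuration]
A configuration $\fc$ consists of a finite set $I$ of coordinates and positive integers
$q_i,\sigma_i$ for $i\in I$. Given $\Lambda>0$, put $L_i=\Lambda/q_i$, set
$\gamma_i=\infty$ for $i\notin I$, and for $i\in I$ set
\begin{equation}\label{eq:gamma}
\gamma_i^{-2}=s_i=
\begin{cases}
\sigma_i\,e^{-L_i/\sigma_i}&\text{if }\sigma_i\le L_i\quad(i\text{ is wide}),\\
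\sigma_i^2/L_i&\text{if }\sigma_i>L_i\quad(i\text{ is narrow}).
\end{cases}
\end{equation}
\end{definition}

Here $\sigma_i$ is the intended resolution in the $i$-th coordinate, and $\Lambda$ will be
proportional to $\log(1/\lambda)$.

\subsection{Weighted anisotropic Besov classes}

Let $M_if$ be the mean of $f$ over the variable $x_i$. Let $\triangle^r_{h,i}f$ be the
$r$-th difference of $f$ in $x_i$ with step $h$, taken to be zero where $x_i+rh>1$. Put
\[
|f|_i=\|f-M_if\|_2+\sup_{h>0}h^{-\alpha_i}\|\triangle_{h,i}^rf\|_2 .
\]
Up to a factor $C$, this is at most the usual $B^{\alpha_i}_{2,\infty}$-norm in the $i$-th
direction. It vanishes if $f$ does not depend on $x_i$.

\begin{definition}[Weighted anisotropic Besov class]
For weights $w_i\in(0,\infty]$, let $\mathcal F(\ba,\bw)$ be the set of measurable
$f:X\to[-1,1]$ with $\sum_iw_i|f|_i^2\le1$. For $\varrho\ge1$, let
$\mathcal P(\ba,\bw,\varrho)$ be the set of distributions on $X\times Y$ with
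$\rP_X\le\varrho\mu$ and $f^*\in\mathcal F(\ba,\bw)$.
\end{definition}

No periodicity, continuity or lower bound on the density is assumed. We measure the size of
the class by counting finitely supported vectors $\bk$ of nonnegative integers:
\begin{equation}\label{eq:N}
N(\eps)=\#\Bigl\{\bk:\sum_iw_ik_i^{2\alpha_i}\le\eps^{-2}\Bigr\},\qquad
\eps_n=\min\Bigl\{1,\ \inf\{\eps>0:N(\eps)\le n\eps^2\}\Bigr\}.
\end{equation}
The function $N$ is nonincreasing and takes values in $\mathbb N\cup\{\infty\}$.

\section{Main results}\label{sec:main}

\subsection{Convergence rates}

Given $n$ and $\Lambda$, put $\theta=1$ if $\Lambda\ge n$ and $\theta=2$ otherwise, and let
\[
\zeta=\sum_{1\le u\le\min\{d,\,1+\log n\}}u^{-2\amin/\theta}.
\]

\begin{theorem}\label{thm:upper}
There are constants $c_0\in\mathbb N$ and $C$, depending only on $r$, with the following
property. Let $d\in\mathbb N\cup\{\infty\}$, $\ba$, $\bw$ and $n\ge1$ be arbitrary, let
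$\Lambda\ge2\log(2n)$, and put $\lambda=e^{-c_0\Lambda}$. Then there is a configuration such
that, for all $\varrho\ge1$, $\rP\in\mathcal P(\ba,\bw,\varrho)$ and $\tau\ge1$, the SVM
with bandwidths \eqref{eq:gamma} satisfies
\begin{equation}\label{eq:main}
\cE(\svm)\le C\varrho\,\zeta\,\tau\,\eps_n^2
\end{equation}
with probability at least $1-e^{-\tau}$.
\end{theorem}

The configuration is given explicitly in Section \ref{sec:error}. The factor $\zeta$ is
controlled as follows.
\begin{itemize}
\item If $\amin>1$, take $\Lambda=2\log(2n)$, so that $\lambda=(2n)^{-2c_0}$. Then
$\zeta\le\amin/(\amin-1)$.
\item If $\amin>1/2$, take $\Lambda=2n$. Then $\zeta\le2\amin/(2\amin-1)$.
\item In all cases $\zeta\le\min\{d,1+\log n\}$.
\end{itemize}
Hence for $\amin>1/2$ the bound is a multiple of $\eps_n^2$ that does not depend on $n$,
$d$ or $\bw$. The next theorem shows that no method does better.

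\begin{theorem}\label{thm:lower}
There is a $c>0$, depending only on $\amin$ and $\amax$, such that for all $d,\ba,\bw,n$
and every learning method $D\mapsto f_D$,
\[
\sup_{\rP\in\mathcal P(\ba,\bw,1)}\rP^n\bigl(\cE(f_D)\ge c\,\eps_n^2\bigr)\ge\frac14 .
\]
\end{theorem}

In fixed dimension, the same analysis removes the logarithm from \eqref{eq:old} under
weaker hypotheses than those of \cite{HS21}, where $\alpha_i\ge1$ and a bounded density is
a standing assumption.

\begin{corollary}\label{cor:fixed}
Let $d<\infty$ and $\frac1p+\frac1{p'}=1$ with $p\in[1,\infty]$. Let $\rP_X$ be supported in
the unit ball of $\mathbb R^d$ and have a density in $L_{p'}$. Let
$f^*\in B^{\ba}_{2p,\infty}(\mathbb R^d)\cap L_\infty(\mathbb R^d)$ with all $\alpha_i>0$.
Then, for $\lambda=(2n)^{-2c_0}$ and suitable bandwidths
\[
\gamma_i\asymp\sqrt{\log n}\;n^{-\frac{\alpha_0}{\alpha_i(2\alpha_0+d)}},
\]
we have $\cE(\svm)\le K\tau\,n^{-2\alpha_0/(2\alpha_0+d)}$ with probability at least
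$1-e^{-\tau}$ for all $n\ge2$ and $\tau\ge1$. Here $K$ is independent of $n$ and $\tau$.
\end{corollary}

The parameters can also be chosen from the data, using only the bound $r$. Let $n\ge2$ and
keep $\Lambda$ and $\lambda$ as in Theorem \ref{thm:upper}. For each configuration $\fc$,
let $f_\fc$ be the clipped SVM trained on the first $n_1=\lceil n/2\rceil$ observations.
With $n_2=n-n_1$ and $\max\emptyset=0$, let $\hat\fc$ minimize
\[
\frac1{n_2}\sum_{j>n_1}\bigl(y_j-f_\fc(x_j)\bigr)^2+\frac{20\,\ell(\fc)}{n_2},
\qquad
\ell(\fc)=3\log\binom{\max I}{|I|}+\sum_{i\in I}(q_i+\sigma_i).
\]
A minimizer exists because $\ell$ has finite sublevel sets. For $d<\infty$ put
\[
a(\eps)=\#\{i:w_i\eps^2\le1\},\qquad S(\eps)=a(\eps)\log\bigl(ed/a(\eps)\bigr),
\]
with $S(\eps)=0$ if $a(\eps)=0$. Define $\tilde\eps_n$ as in \eqref{eq:N}, with $N+S$ in
place of $N$.

\begin{theorem}\label{thm:adapt}
\begin{enumerate}
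\item[(a)] If $w_1\le w_2\le\cdots$, then $f_{\hat\fc}$ satisfies the bound \eqref{eq:main}
of Theorem \ref{thm:upper}.
\item[(b)] If $d<\infty$ and the weights are arbitrary, it satisfies this bound with
$\tilde\eps_n$ in place of $\eps_n$.
\item[(c)] If $d<\infty$, then Theorem \ref{thm:lower} holds with $\tilde\eps_n$ in place
of $\eps_n$ when the supremum also runs over all permutations of the coordinates.
\end{enumerate}
\end{theorem}

\subsection{Rate analysis}

We first evaluate $\eps_n$ in three cases.

\begin{corollary}\label{cor:rates}
The following hold with constants depending only on $\amin$ and $\amax$, and on $p$ in (c).
\begin{enumerate}
\item[(a)] If $d<\infty$ and $w_i=1/d$, then
$\eps_n^2\asymp n^{-2\alpha_0/(2\alpha_0+d)}$ for all $n$ and $d$.
\item[(b)] If $\amin\ge1/2$, $w_i=1$ and $(\log n)^2\le d\le n$, then
$\eps_n^2\asymp\log d/\log n$ for large $n$.
\item[(c)] If $\amin\ge1/2$, $d=\infty$ and $w_i=i^p$ with $p>0$, then
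$\eps_n^2\asymp(\log n)^{-(p+1)}$ for large $n$.
\end{enumerate}
\end{corollary}

The class in (a) contains every $f:X\to[-1,1]$ with $\max_i|f|_i\le1$. Together with
Theorem \ref{thm:upper}, this is the announced improvement of \eqref{eq:old}. For
$\amin>1/2$, the SVM is uniformly consistent on this class whenever $d=o(\log n)$, and by
Theorem \ref{thm:lower} no method is uniformly consistent otherwise. In (b) and (c), the
bound \eqref{eq:old} gives no information.

Next let $w_i=1/d_*$ on an unknown set $I_*$ of $d_*$ coordinates, and $w_i=\infty$
elsewhere. Then $a(\eps)=d_*$ for $\eps\le1$, so (a) gives
\[
\tilde\eps_n^2\asymp\min\Bigl\{1,\ n^{-2/(2+\sum_{i\in I_*}1/\alpha_i)}
+\frac{d_*\log(ed/d_*)}n\Bigr\}
\]
uniformly in $n$, $d$ and $d_*$. For known $I_*$, \cite[Theorem 3]{HS21} gives the
nonparametric term multiplied by $(\log n)^{d_*+1}$. For isotropic H\"older classes, Yang
and Tokdar \cite{YT15} found the two-term minimax rate with constants depending on $d_*$,
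and attained it up to logarithms with Gaussian process priors.

Several other works are close to ours. Dimension-explicit bounds for Gaussian kernels are
given in \cite{SF21} for covering numbers and in \cite{CR24} for posterior contraction. The
rates in \cite{CR24} contain logarithmic factors. Lin and Reimherr \cite{LR25} obtain the
exact rate for isotropic Sobolev smoothness above $d/2$ in fixed dimension, using a fixed
bandwidth and a superpolynomially small $\lambda$. The dimension-independent approximation
rates of \cite{FHW12} concern targets in the Gaussian RKHS itself, which are analytic.

The benchmark $\eps_n$ is not new. In the white noise model it is the classical rate for
the periodic Sobolev ellipsoid with these weights. Its asymptotics for infinitely many
variables were studied in \cite{IS05,IS11}, and the lattice point counts in
\cite{KMU16,CW17}. Our contribution is that a Gaussian SVM attains this benchmark with
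uniform constants. The lower bound also needs its own argument, because the regression
functions must stay bounded by one in every dimension.

\section{Error Analysis}\label{sec:error}

In this section we fix $\eps\in(0,1]$ with $N(\eps)\le n\eps^2$, and
$\Lambda\ge2\log(2n)$. We also fix an integer $t\ge2$, to be chosen at the end as a function
of $r$. Until then, constants denoted by $C$, $C_1$, $c_0$ or $c_1$ do not depend on $t$.
Put
\[
A=4^{(2t+2)r}+t,\qquad v_i=Aw_i\eps^2,\qquad I=\{i:v_i\le1\}.
\]
Then $N(\eps)$ counts the vectors $\bk$ with $\sum_iv_ik_i^{2\alpha_i}\le A$. In particular
$I$ is finite.

Order the $v_i$, $i\in I$, as $v_{(1)}\le v_{(2)}\le\cdots$. Let $m\le|I|$ be the largest
integer with $mv_{(m)}\le1$, and let $m=0$ if $I$ is empty. Let $I_0$ consist of the indices
of the first $m$ values, and let $I_1=I\setminus I_0$. Our configuration is
\[
q_i=m,\quad\sigma_i=\bigl\lceil(mv_i)^{-1/(2\alpha_i)}\bigr\rceil\quad(i\in I_0),
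\qquad\qquad
q_i=\lfloor1/v_i\rfloor,\quad\sigma_i=1\quad(i\in I_1).
\]
Since $v_i>1/(m+1)$ on $I_1$, we have for all $i\in I$
\begin{equation}\label{eq:q}
1\le q_i\le m,\qquad v_i\le1/q_i,\qquad\sigma_i^{-2\alpha_i}/q_i\le2v_i .
\end{equation}
We write $\iota_i=1$ on $I_0$ and $\iota_i=0$ on $I_1$, so that
$\sum_i\iota_iL_i\le\Lambda$. Finally, put
\[
\Sigma=\prod_{i\in I}\sigma_i,\qquad|\bj|_q=\sum_{i\in I}\frac{j_i}{q_i},\qquad
\cJ_u=\{\bj\in\mathbb N_0^I:|\bj|_q\le u\}.
\]

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] $2^{tm}\,\Sigma\,|\cJ_t|\le N(\eps)\le n$.
\item[(b)] $\sum_{\bj\in\mathbb N_0^I}e^{-\Lambda|\bj|_q/2}\le e^{\Lambda/2}$ and
$\sum_{i\in I}e^{-L_i/2}\le\Lambda$.
\item[(c)] $\sum_{i\in I}(q_i+\sigma_i)\le3N(\eps)$.
\end{enumerate}
\end{lemma}

The spare factor $2^{tm}$ in (a) will absorb all constants that are exponential in $m$.
Part (a) also gives $4^m\Sigma\le n$. Hence $m\le\log n$ and $L_i\ge2$, so all $i\in I_1$
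are wide. If $\theta=1$, then $L_i\ge n/m\ge m\sigma_i$, so all $i\in I$ are wide.

\subsection{Bounding the sample error term}

Let $\phi$ be the canonical feature map of $H_{\bg}$, and let
$T_\nu=\int\phi\otimes\phi\,d\nu$. We measure capacity by the worst-case effective
dimension
\[
\cN(\lambda)=\sup_\nu\ \tr\bigl(T_\nu(T_\nu+\lambda)^{-1}\bigr),
\]
where $\nu$ runs over the finitely supported measures on $X$ of mass at most one.

\begin{proposition}\label{prop:dim}
If $c_0\in\mathbb N$ and $t\ge2c_0+5$, then $\cN(e^{-c_0\Lambda})\le2N(\eps)$.
\end{proposition}

The next inequality holds for every $\rP$, $\bg$ and $\lambda>0$. Its proof uses the
leave-one-out treatment of leverage scores, by which Mourtada, Va\v skevi\v cius and
Zhivotovskiy \cite{MVZ21} removed a logarithm from the expected risk of truncated least
squares.

\begin{proposition}\label{prop:oracle}
Let $f_0\in H_{\bg}$ satisfy $|f_0-f^*|\le B$ almost surely, and let $\tau\ge1$. With
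probability at least $1-e^{-\tau}$,
\[
\cE(\svm)\le C\tau\Bigl(\lambda\|f_0\|_{H_{\bg}}^2+\cE(f_0)
+\frac{\cN(\lambda)+B^2+1}n\Bigr),
\]
where $C$ is universal.
\end{proposition}

\subsection{Bounding the approximation error term}

The product convolution kernel used in \cite{HS21} leads to error constants that are
exponential in $d$. We instead project $f^*$ orthogonally onto a finite-dimensional space,
and then show that $H_{\bg}$ reproduces this space almost exactly.

On $[0,1]$, let $\mathbb P_k$ and $\mathbb T_k$ be the algebraic and the $1$-periodic
trigonometric polynomials of degree less than $k$. Let
$\mathbb Q_k=\mathbb P_{r+1}+\mathbb T_k$, which is the classical boundary correction of
Krylov and Lanczos \cite{Lan66}. Following the $J$-method of interpolation \cite{BL76}, put
\[
[u]=\inf\Bigl\{\sum_j\|u_j\|_\infty^{1/2}\|u_j\|_{H_{\bg}}^{1/2}:\
u=\sum_ju_j\text{ on }X,\ u_j\in H_{\bg}\Bigr\}.
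\]
Define $[u]_s$ in the same way for $H_{(s)}$ on $[0,1]$. These functionals are homogeneous
and subadditive, and they dominate the supremum norm. Multiplying out the representations
shows that $[\otimes_iu_i]\le\prod_i[u_i]_{s_i}$.

\begin{lemma}\label{lem:1d}
Let $k\ge1$. Let $\Pi_k$ be the orthogonal projection of $L_2[0,1]$ onto $\mathbb P_k$ or
onto $\mathbb Q_k$, and let $\Pi_k^{(i)}$ denote its action on the variable $x_i$.
\begin{enumerate}
\item[(a)] $\|f-\Pi_k^{(i)}f\|_2\le Ck^{-\alpha_i}|f|_i$ for $f\in L_2(\mu)$.
\item[(b)] $\|\Pi_ku\|_\infty\le C\sqrt k\,\|u\|_\infty$ for $u\in L_\infty[0,1]$.
\item[(c)] $[u]_s\le e^{3\kappa+\sqrt s+s}\max_{0\le l\le\kappa}(l!/s^l)^{1/4}\,\|u\|_2$ for
$\kappa\ge0$, $u\in\mathbb P_{\kappa+1}$ and $s>0$.
\item[(d)] $[u]_s\le Ck^{r+1}s^{1/8}e^{5k^2/s}\,\|u\|_2$ for $u\in\mathbb Q_k$ and $s\ge1$.
\end{enumerate}
\end{lemma}

For $i\in I$ and $j\ge0$, let $U_{i,j}=\mathbb P_{(j+1)\sigma_i}$ if $i$ is wide and
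$U_{i,j}=\mathbb Q_{(j+1)\sigma_i}$ if $i$ is narrow. The first choice reflects the known
polynomial behavior of flat Gaussian kernels \cite{DF02}. With $U_{i,-1}=\{0\}$, put
$W_{i,j}=U_{i,j}\ominus U_{i,j-1}$ and
\[
\mathcal K=\Bigl\{\bj\in\mathbb N_0^I:\sum_{i\in I}\frac{j_i^\theta}{q_i}\le1\Bigr\}
\subset\cJ_1,\qquad
V=\bigoplus_{\bj\in\mathcal K}\ \bigotimes_{i\in I}W_{i,j_i}.
\]
By \eqref{eq:q}, every $\bj\in\mathcal K$ satisfies $\sum_ij_i\le m$.

\begin{proposition}\label{prop:proj}
The orthogonal projection $g$ of $f\in\mathcal F(\ba,\bw)$ onto $V$ satisfies
\[
\|f-g\|_2^2\le CA\,\zeta\,\eps^2\qquad\text{and}\qquad
\|g\|_\infty^2\le C_1^m\,\Sigma\,|\cJ_1|,
\]
where $C_1$ depends only on $r$.
\end{proposition}

\begin{proposition}\label{prop:rkhs}
There is a $c_0\in\mathbb N$, depending only on $r$, such that for
$\lambda=e^{-c_0\Lambda}$ and every $g\in V$ there is an $f_0\in H_{\bg}$ with
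\[
\sqrt\lambda\,\|f_0\|_{H_{\bg}}+\|f_0-g\|_\infty\le\|g\|_2/n .
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

The inequalities of Bernstein, Hoeffding, McDiarmid, Bousquet and Khintchine, as well as
symmetrization and contraction, can be found in \cite{BLM13}. For those of Pinsker and Fano
see \cite[Chapter 2]{Tsy09}.

\begin{proof}[Proof of Lemma \ref{lem:count}]
(a) Let $\mathcal S$ be the family of sets $J\subset I_1$ with $\sum_{i\in J}v_i\le t$. By
\eqref{eq:q}, the support of $\bj\in\cJ_t$ meets $I_1$ in a member of $\mathcal S$, and
$\sum_ij_i\le tm$. There are at most $2^m|\mathcal S|$ possible supports. A support of size
$b$ carries at most $\binom{tm}b\le2^{tm}$ such vectors. Hence
$|\cJ_t|\le2^{(t+1)m}|\mathcal S|$.

Now consider the vectors $\bk$ that satisfy $0\le k_i<2^{2t+1}\sigma_i$ on $I_0$, equal the
indicator of some $J\in\mathcal S$ on $I_1$, and vanish elsewhere. There are
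$2^{(2t+1)m}\Sigma|\mathcal S|$ of them. On $I_0$ we have
$\sigma_i\le2(mv_i)^{-1/(2\alpha_i)}$, and so $v_ik_i^{2\alpha_i}\le4^{(2t+2)r}/m$. Thus
$\sum_iv_ik_i^{2\alpha_i}\le A$, and all these vectors are counted by $N(\eps)$.

(b) Let $u\ge1$ be an integer and let $\bj\in\cJ_u\setminus\cJ_2$. Remove unit vectors from
$\bj$ one at a time, until the removed part has $|\cdot|_q\ge1$. Each unit vector has
$|\cdot|_q\le1$, so the removed part lies in $\cJ_2$. This shows
$\cJ_u\subset\cJ_2+\cJ_{u-1}$, and by (a) we get $|\cJ_u|\le|\cJ_2|^u\le n^u$. Therefore
\[
\prod_{i\in I}\bigl(1+e^{-L_i/2}\bigr)\le\sum_{\bj}e^{-\Lambda|\bj|_q/2}
\le\sum_{u\ge1}n^u(2n)^{-(u-1)}=2n\le e^{\Lambda/2}.
\]
The second claim follows from $\log(1+z)\ge z/2$ on $[0,1]$.

(c) The first $\sigma_i$ positive multiples of the $i$-th unit vector are counted by
$N(\eps)$, so $\sum_i\sigma_i\le N(\eps)$. The indicators of subsets of $I$ with at most two
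elements are counted too, so $\sum_iq_i\le|I|^2\le2N(\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dim}]
Let $\lambda=e^{-c_0\Lambda}$. For $i\in I$, cut the $i$-th side of $X$ into
$b_i=\lceil\sigma_i/L_i\rceil$ equal intervals. This partitions $X$ into cells $Q$. Let
$T_Q$ be the operator of the restriction of $\nu$ to $Q$. Let $(e_{Q,\boldsymbol l})$ be the
tensor product of the bases \eqref{eq:onb}, centered at the midpoint of $Q$. Since
$T_\nu=\sum_QT_Q$ and $T_Q\preceq T_\nu$,
\begin{equation}\label{eq:trace}
\tr\bigl(T_\nu(T_\nu+\lambda)^{-1}\bigr)
\le\sum_Q\tr\bigl(T_Q(T_Q+\lambda)^{-1}\bigr)
\le\sum_{Q,\boldsymbol l}\min\Bigl\{1,\ \lambda^{-1}\sup_Qe_{Q,\boldsymbol l}^2\Bigr\}.
\end{equation}
On $Q$ we have $e_{Q,\boldsymbol l}^2\le\prod_iz_i^{l_i}/l_i!$ with $z_i=s_i/(2b_i^2)$. Put
$p_i=\sigma_i$ for wide $i$ and $p_i=\lceil L_i\rceil$ for narrow $i$. Then
\[
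z_i^l/l!\le\exp\bigl(2\iota_iL_i-L_i\lfloor l/p_i\rfloor\bigr),
\qquad b_ip_i\le4^{\iota_i}\sigma_i .
\]
Indeed, for wide $i$ we have $b_i=1$ and $z_i^l/l!\le(\sigma_i^l/l!)e^{-lL_i/\sigma_i}$,
where $\sigma_i^l/l!\le e^{\iota_iL_i}$. For narrow $i$ we have $\iota_i=1$ and
$z_i\le L_i/2$, so $z_i^l/l!\le e^{ez_i-l}\le e^{2L_i-l}$. In this case also
$b_i\le2\sigma_i/L_i$ and $p_i\le2L_i$.

Group the terms of \eqref{eq:trace} according to $\bj=(\lfloor l_i/p_i\rfloor)_i$. Each
group has at most $4^m\Sigma$ terms, so
\[
\cN(\lambda)\le4^m\Sigma\sum_{\bj}\min\bigl\{1,e^{(c_0+2-|\bj|_q)\Lambda}\bigr\}.
\]
If $|\bj|_q>t\ge2c_0+5$, then $c_0+2-|\bj|_q\le-(|\bj|_q+1)/2$. By Lemma
\ref{lem:count}(b), these $\bj$ contribute at most one to the sum. Lemma
\ref{lem:count}(a) now gives $\cN(\lambda)\le4^m\Sigma(|\cJ_t|+1)\le2N(\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
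We may assume $n\ge2$, so that $n_2\ge n/3$. Write $\cN=\cN(\lambda)$,
$\mathcal A=\lambda\|f_0\|^2_{H_{\bg}}+\cE(f_0)$ and $\phi_j=\phi(x_j)$. For
$J\subset\{1,\dots,n\}$ let $\Gamma_J=n\lambda+\sum_{j\in J}\phi_j\otimes\phi_j$. Let
$\Gamma$ and $\Gamma_1$ be these operators for the whole sample and for its first $n_1$
points. Put
\[
R=12\tau\,(n\mathcal A+\cN+B^2+1).
\]

\emph{Step 1: the error on the sample.} For $h_0=f_{D,\lambda,\bg}-f_0$, the normal equation
reads
\[
\Gamma h_0=\sum_j\bigl(y_j-f^*(x_j)\bigr)\phi_j+\sum_j(f^*-f_0)(x_j)\phi_j-n\lambda f_0 .
\]
Taking the inner product with $h_0$ and using the Cauchy--Schwarz inequality, we obtain
\[
\|\Gamma^{1/2}h_0\|\le\Bigl\|\sum_j\bigl(y_j-f^*(x_j)\bigr)\Gamma^{-1/2}\phi_j\Bigr\|
+\Bigl(\sum_j(f^*-f_0)^2(x_j)+n\lambda\|f_0\|^2\Bigr)^{1/2}.
\]
We have $\sum_j\|\Gamma^{-1/2}\phi_j\|^2\le\cN$. Given the inputs, the first term therefore
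has mean at most $\sqrt\cN$. By McDiarmid's inequality it exceeds
$\sqrt\cN(1+\sqrt{2\tau})$ with probability at most $e^{-\tau}$. Next, a $[0,1]$-valued
random variable $Z$ satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Hence
$\sum_j(f^*-f_0)^2(x_j)$ exceeds $2n\cE(f_0)+B^2\tau$ with probability at most $e^{-\tau}$.
Outside these two events, $\|\Gamma^{1/2}h_0\|^2\le R$.

\emph{Step 2: points of high leverage are rare.} Let
$\eta_J(x)=\|\Gamma_J^{-1/2}\phi(x)\|^2$ and $U_J=\int\min\{1,\eta_J\}\,d\rP_X$. For
$j\notin J$, the Sherman--Morrison formula gives
\[
\eta_{J\cup\{j\}}(x_j)=\frac{\eta_J(x_j)}{1+\eta_J(x_j)}\ge\frac12\min\{1,\eta_J(x_j)\}.
\]
The values $\eta_{J\cup\{j\}}(x_l)$, $l\in J\cup\{j\}$, are exchangeable and sum to at most
$\cN$. So $\mathbb EU_J\le2\cN/(|J|+1)$.

Choose $\lceil\tau\rceil$ disjoint, possibly empty, blocks of size
$\lfloor n_1/\lceil\tau\rceil\rfloor$ among the first $n_1$ indices. By Markov's inequality
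and independence, with probability at least $1-e^{-\tau}$ some block has
$U_J\le8e\tau\cN/n$. Since $U_J$ decreases in $J$, on this event
$U:=U_{\{1,\dots,n_1\}}\le2R/n$.

\emph{Step 3: from the sample to the population.} Condition on the first $n_1$ points, and
assume $U\le2R/n$. The set $G=\{\eta_{\{1,\dots,n_1\}}\le1\}$ satisfies $\rP_X(G^c)\le U$.
Put $\psi_h=\mathbf 1_G\min\{1,h^2\}$, and let $\rP_2$ be the empirical measure of the last
$n_2$ inputs. For a constant $K\ge1$, let
\[
Z=\sup\bigl\{(\rP_X-\rP_2)\psi_h:\ \|\Gamma_1^{1/2}h\|^2\le R,\ \rP_X\psi_h\le KR/n\bigr\}.
\]
The map $z\mapsto\min\{1,z^2\}$ is $2$-Lipschitz. With independent signs $\xi_j$,
symmetrization and contraction yield
\[
\mathbb EZ\le\frac{4\sqrt R}{n_2}\,
\mathbb E\Bigl\|\sum_{j>n_1}\xi_j\mathbf 1_G(x_j)\Gamma_1^{-1/2}\phi_j\Bigr\|
\le4\sqrt{RU/n_2}\le10R/n .
\]
The functions $\psi_h$ take values in $[0,1]$ and have variance at most $KR/n$. Since
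$\tau\le R$, Bousquet's inequality gives, with probability at least $1-e^{-\tau}$,
\[
Z\le2\mathbb EZ+\sqrt{\frac{2KR\tau}{nn_2}}+\frac{2\tau}{n_2}
\le\bigl(26+\sqrt{6K}\bigr)\frac Rn .
\]
Take $K=54$, so that $Z\le44R/n$ on this event. Suppose that some $h$ with
$\|\Gamma^{1/2}h\|^2\le R$ had $\rP_X\psi_h>KR/n$. By continuity,
$\rP_X\psi_{bh}=KR/n$ for some $b\in(0,1)$. As $\rP_2\psi_{bh}\le R/n_2\le3R/n$, this would
give $Z\ge51R/n$, a contradiction.

Altogether, with probability at least $1-4e^{-\tau}$ we have
$\int\min\{1,h_0^2\}\,d\rP_X\le56R/n$. It remains to use
$|\svm-f^*|\le2\min\{1,|h_0|\}+|f_0-f^*|$ and to replace $\tau$ by $\tau+\log4\le3\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:proj}]
Let $\bar f$ be the mean of $f$ over all variables outside $I$. The $M_i$ are commuting
orthogonal projections, and $v_i>1$ outside $I$. Hence
\[
\|f-\bar f\|_2^2\le\sum_{i\notin I}\|f-M_if\|_2^2\le\sum_{i\notin I}v_i|f|_i^2 .
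\]
Let $f_{\bj}$ be the component of $\bar f$ in $\bigotimes_iW_{i,j_i}$. For $i\in I$ and an
integer $b\ge1$, Lemma \ref{lem:1d}(a) gives
\[
\sum_{\bj:\,j_i\ge b}\|f_{\bj}\|_2^2\le\|f-\Pi^{(i)}_{b\sigma_i}f\|_2^2
\le C(b\sigma_i)^{-2\alpha_i}|f|_i^2 .
\]
If $\bj\notin\mathcal K$, then $\sum_i\min\{q_i,j_i^\theta\}/q_i\ge1$. Using \eqref{eq:q}
and $m\le\min\{d,\log n\}$, we obtain
\[
\|\bar f-g\|_2^2
\le\sum_{i\in I}\frac1{q_i}\sum_{u=1}^{q_i}\ \sum_{\bj:\,j_i^\theta\ge u}\|f_{\bj}\|_2^2
\le C\sum_{i\in I}\frac{\sigma_i^{-2\alpha_i}}{q_i}|f|_i^2\sum_{u=1}^mu^{-2\alpha_i/\theta}
\le C\zeta\sum_{i\in I}v_i|f|_i^2 .
\]
The first claim follows from $\sum_iv_i|f|_i^2\le A\eps^2$.

For the second claim, group the $\bj\in\mathcal K$ by their restriction $\bj'$ to $I_0$.
There are at most $\binom{2m}m\le4^m$ groups. The contribution of a group to $g$ is obtained
in two steps. First project $\bar f$ onto $W_{i,j_i'}$ in each variable $i\in I_0$. By Lemma
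\ref{lem:1d}(b) and $\sum_ij_i'\le m$, the result is uniformly bounded by
\[
\prod_{i\in I_0}C\sqrt{(j_i'+1)\sigma_i}\le C^m\sqrt\Sigma .
\]
Then project, in the variables of $I_1$, onto the span of at most $|\cJ_1|$ orthonormal
products of Legendre polynomials. The square of each product is at most
$\prod_{i\in I_1}(2j_i+1)\le3^m$. By the Cauchy--Schwarz and Bessel inequalities, this step
multiplies the uniform bound by at most $(3^m|\cJ_1|)^{1/2}$. Summing over the groups
completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rkhs}]
We claim that for $i\in I$, $0\le j\le m$ and $u\in U_{i,j}$,
\begin{equation}\label{eq:onecoord}
[u]_{s_i}\le\exp\Bigl(C\bigl(L_i(j^\theta+\iota_i)+\log\sigma_i+e^{-L_i/2}\bigr)\Bigr)
\|u\|_2 .
\end{equation}
We drop the index $i$. For a narrow coordinate we have $\iota=1$, $\theta=2$ and
$1\le s\le\sigma^2$. With $k=(j+1)\sigma$ we have $k^2/s=L(j+1)^2$, and
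\eqref{eq:onecoord} follows from Lemma \ref{lem:1d}(d).

For a wide coordinate, apply Lemma \ref{lem:1d}(c) with
$\kappa=(j+1)\sigma-1\le(j+\iota)\sigma$. For $l\le\kappa$,
\[
l!/s^l\le(l/\sigma)^le^{lL/\sigma}\le(j+1)^\kappa e^{\kappa L/\sigma}.
\]
Here $\kappa\le\kappa L/\sigma\le L(j+\iota)$ and
$\kappa\log(j+1)\le2\sigma j^2\le2Lj^\theta$. The last step uses $\sigma\le L$ if
$\theta=2$, and $m\sigma\le L$ if $\theta=1$. Moreover, $\sqrt s+s$ is at most $2L$ if
$\iota=1$, and at most $2e^{-L/2}$ if $\iota=0$. This proves \eqref{eq:onecoord}.

For $\bj\in\mathcal K$, Lemma \ref{lem:count} shows that the exponents in
\eqref{eq:onecoord} sum to at most $C\Lambda$ over $i\in I$. So $V$ has an orthonormal basis
of product functions $u$ with $[u]\le e^{C\Lambda}$. Furthermore,
$\dim V\le(r+2)^m\Sigma|\cJ_1|\le e^{C\Lambda}$. Hence there is an integer $c_1$, depending
only on $r$, with $[g]\le e^{c_1\Lambda}\|g\|_2$ for all $g\in V$.

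Put $c_0=4c_1+4$. Choose a representation $g=\sum_ju_j$ whose sum in the definition of $[g]$
is at most $2[g]$. Let $f_0$ be the sum of those $u_j$ with
$\sqrt\lambda\|u_j\|_{H_{\bg}}\le\|u_j\|_\infty$. The minimum of two numbers is at most
their geometric mean, so
\[
\sqrt\lambda\|f_0\|_{H_{\bg}}+\|f_0-g\|_\infty\le2\lambda^{1/4}[g]
\le2e^{-\Lambda}\|g\|_2\le\|g\|_2/n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $c_0$ from Proposition \ref{prop:rkhs} and $C_1$ from Proposition \ref{prop:proj}. Fix
$t=\max\{2c_0+5,\lceil\log_2C_1\rceil\}$. Then $A$ depends only on $r$.

Let $\eps\in(0,1]$ satisfy $N(\eps)\le n\eps^2$, and use the configuration of Section
\ref{sec:error}. Let $g$ be the projection of $f^*$ onto $V$, and let $f_0$ be given by
Proposition \ref{prop:rkhs}. We have $\|g\|_2\le1$. By Proposition \ref{prop:proj} and Lemma
\ref{lem:count}(a), also $\|g\|_\infty^2\le N(\eps)$. Since $1/n\le\eps^2$, it follows that
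\[
\lambda\|f_0\|_{H_{\bg}}^2+\cE(f_0)\le3n^{-2}+2\varrho\|f^*-g\|_2^2\le C\varrho\zeta\eps^2,
\qquad\|f_0-f^*\|_\infty^2\le9N(\eps).
\]
Propositions \ref{prop:dim} and \ref{prop:oracle} now give, with probability at least
$1-e^{-\tau}$,
\begin{equation}\label{eq:general}
\cE(\svm)\le C\tau\bigl(\varrho\zeta\eps^2+N(\eps)/n\bigr)\le C\varrho\zeta\tau\eps^2 .
\end{equation}
If $\eps_n<1/2$, take $\eps=2\eps_n$. Otherwise \eqref{eq:main} holds for any configuration,
because the excess risk is at most $4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
(a) All $\bk$ with $k_i\le\eps^{-1/\alpha_i}$ are counted, so $N(\eps)>\eps^{-d/\alpha_0}$.
For $\eps\le1$ we also have
\[
N(\eps)\le e^d\prod_{i=1}^d\sum_{k\ge0}e^{-\eps^2k^{2\alpha_i}}
\le\bigl(K\eps^{-1/\alpha_0}\bigr)^d,
\]
where $K\ge1$ depends only on $\amin$. Hence
$1\le\eps_n\,n^{\alpha_0/(2\alpha_0+d)}\le K^{\amax}$.

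(b) With $u=\lfloor\eps^{-2}\rfloor$ we have $\binom du\le N(\eps)\le(d+1)^u$. The choice
$\eps^{-2}=\log n/(2\log(d+1))$ gives $N(\eps)\le\sqrt n\le n\eps^2$. The choice
$\eps^{-2}=\lceil2\log n/\log d\rceil$ gives $u\le\sqrt d$ for large $n$, and then
$N(\eps)\ge d^{u/2}>n\eps^2$.

(c) All $0$--$1$ vectors on the first $\lfloor\eps^{-2/(p+1)}\rfloor$ coordinates are
counted. Conversely, for every $\beta>0$,
\[
\log N(\eps)\le\beta\eps^{-2}-\sum_{i\ge1}\log\bigl(1-e^{-\beta i^p}\bigr)
\le\beta\eps^{-2}+K_p\,\beta^{-1/p}.
\]
Taking $\beta=\eps^{2p/(p+1)}$ shows that $\log N(\eps)\asymp\eps^{-2/(p+1)}$ for
$\eps\le1$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
In this proof constants may depend on everything except $n$ and $\tau$, so we may assume
that $n$ is large. After an affine change of variables, $\rP_X$ is supported in
$[1/4,3/4]^d$. Use the configuration for $w_i=1/d$, $\eps=2\eps_n$ and $\Lambda=2\log(2n)$.
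By Corollary \ref{cor:rates}(a), we have $m=d$ and $\sigma_i\asymp\eps^{-1/\alpha_i}$, and
all coordinates are narrow. So $\gamma_i=\sqrt{L_i}/\sigma_i$ has the stated order, and
$V\supset\bigotimes_i\mathbb T_{\sigma_i}$.

Multiply $f^*$ by a smooth cutoff that is supported in $(0,1)^d$ and equals one on
$[1/4,3/4]^d$. The product $f$ is bounded and belongs to the periodic space
$B^{\ba}_{2p,\infty}$. This is true for the usual definition of these spaces and for the
sectionwise one in \cite{HS21}. Let $g\in\bigotimes_i\mathbb T_{\sigma_i}$ be the tensor
product de la Vall\'ee Poussin mean of $f$ with degrees of order $\sigma_i$. The univariate
means have norm at most $3$ on every Lebesgue space. Applying Jackson's theorem in one
variable at a time \cite{Nik75} gives
\[
\|g\|_\infty\le3^d\|f\|_\infty,\qquad
\|f-g\|_{2p}\le K\sum_i\sigma_i^{-\alpha_i}\le K'\eps .
\]
By H\"older's inequality, $\cE(g)\le K''\eps^2$. Propositions \ref{prop:dim},
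\ref{prop:oracle} and \ref{prop:rkhs} make no assumption on $\rP_X$, and together they give
the claim.
\end{proof}

For the lower bounds we start from trigonometric sums, which need not be uniformly bounded,
and compose them with $\chi(z)=20\sin(z/20)$. For $f:X\to[-1,1]$, let $\rP_f$ be the
distribution with marginal $\mu$, labels in $\{-1,1\}$ and regression function $f$. The
Kullback--Leibler divergence is at most the chi-squared divergence, so
$\mathrm{KL}(\rP_f^n,\rP_0^n)\le n\|f\|_2^2$.

\begin{lemma}\label{lem:fano}
Let $0<\eps\le1$ and $0<b\le1/40$. Let $\mathcal G$ be a finite set of functions on $X$ with
$\log|\mathcal G|\ge\max\{3,n\eps^2/32\}$. Suppose that $\|G\|_4^4\le12$ and
$\|G-G'\|_2^2\ge1/2$ for all distinct $G,G'\in\mathcal G$. Then, for every learning method,
there is a $G\in\mathcal G$ such that $f=b\eps\,\chi\circ G$ satisfies
$\rP_f^n(\cE(f_D)\ge b^2\eps^2/16)\ge1/2$.
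\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:fano}]
Since $|\chi(z)-z|\le z^2/40$, we have $\|\chi\circ G-G\|_2\le1/10$. Hence the functions
$b\eps\,\chi\circ G$ are $b\eps/2$-separated in $L_2(\mu)$. They are bounded by $1/2$, and
each has $\mathrm{KL}(\rP_f^n,\rP_0^n)\le\sqrt{12}\,nb^2\eps^2\le\frac14\log|\mathcal G|$.
By Fano's inequality, every test among them errs with probability at least
$1-\frac14-\frac{\log2}3\ge\frac12$ under some hypothesis. Apply this to the minimum
distance test.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Here $C$ may depend on $\amin$ and $\amax$. We prove the lower bound $c\eps^2$ for every
$\eps\le1$ with $N(\eps)\ge n\eps^2$. The theorem is the case $\eps=\eps_n/2$.

If $n\eps^2\le100$, consider the two constant functions $\pm1/(4\sqrt n)$. By Pinsker's
inequality, their sample distributions have total variation distance at most $1/2$. So under
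one of them, $\cE(f_D)\ge1/(16n)\ge\eps^2/1600$ with probability at least $1/4$.

Otherwise choose a set $\Omega$ of $N_0=\lceil n\eps^2\rceil-1$ nonzero vectors counted by
$N(\eps)$. Note that $N_0\ge\max\{100,n\eps^2/2\}$. With independent uniform signs
$\xi_{\bk}$, put
\[
G=N_0^{-1/2}\sum_{\bk\in\Omega}\xi_{\bk}\cos(2\pi\bk\cdot x),\qquad F=\chi\circ G .
\]
We claim that
\begin{equation}\label{eq:comp}
\mathbb E|F|_i^2\le\frac C{N_0}\sum_{\bk\in\Omega}k_i^{2\alpha_i}\qquad\text{for all }i.
\end{equation}
To prove this we use the telescoping argument of Meyer \cite{Mey81}. Fix $i$. For $j\ge0$
let $G_j$ be the part of $G$ with $k_i<2^j$, and for $j\ge1$ let
$\beta_j=\#\{\bk\in\Omega:2^{j-1}\le k_i<2^j\}/N_0$. Since $G_0$ does not depend on $x_i$,
\[
\|F-M_iF\|_2^2\le\|F-\chi\circ G_0\|_2^2\le\|G-G_0\|_2^2\le\sum_{j\ge1}\beta_j .
\]
Next, $F=\chi\circ G_0+\sum_{j\ge1}F_j$, where the sum is finite and
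\[
F_j=(G_j-G_{j-1})\int_0^1\chi'\bigl(G_{j-1}+z(G_j-G_{j-1})\bigr)\,dz .
\]
At each point $x$, the derivative $\partial_i^l(G_j-G_{j-1})$ is a Rademacher sum of
variance at most $(2\pi2^j)^{2l}\beta_j$. The $l$-th derivative of the argument of $\chi'$
is a Rademacher sum of variance at most $(2\pi2^j)^{2l}$. All derivatives of $\chi$ are
bounded by one. The product and chain rules, followed by the inequalities of H\"older and
Khintchine, give $\mathbb E|\partial_i^lF_j(x)|^2\le C4^{jl}\beta_j$ for $0\le l\le r$.

So $Z_j=\|F_j\|_2+2^{-jr}\|\partial_i^rF_j\|_2$ satisfies $\mathbb EZ_j^2\le C\beta_j$.
Because $0<\amin\le\alpha_i\le\amax<r$, we have for all $h>0$
\[
h^{-\alpha_i}\|\triangle_{h,i}^rF\|_2
\le2^r\sum_{j\ge1}\min\bigl\{(2^jh)^{-\alpha_i},(2^jh)^{r-\alpha_i}\bigr\}\,2^{j\alpha_i}Z_j
\le C\Bigl(\sum_{j\ge1}4^{j\alpha_i}Z_j^2\Bigr)^{1/2}.
\]
Now \eqref{eq:comp} follows from
$\sum_j4^{j\alpha_i}\beta_j\le4^rN_0^{-1}\sum_{\bk}k_i^{2\alpha_i}$.

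Summing \eqref{eq:comp} gives $\mathbb E\sum_iw_i|F|_i^2\le C\eps^{-2}$. Also
$\mathbb E\|G\|_4^4\le3$. By Markov's inequality, at least half of all sign vectors satisfy
both $\sum_iw_i|F|_i^2\le4C\eps^{-2}$ and $\|G\|_4^4\le12$. By Hoeffding's inequality, a
Hamming ball of radius $N_0/4$ contains at most a fraction $e^{-N_0/8}$ of all sign vectors.
A greedy selection therefore finds at least $e^{N_0/8}/2\ge e^{N_0/16}$ sign vectors with
both properties and with mutual distances at least $N_0/4$.

The cosines are orthogonal with squared norm $1/2$, so the corresponding functions satisfy
$\|G-G'\|_2^2\ge1/2$. For $b=\min\{1/40,(4C)^{-1/2}\}$, all the functions
$b\eps\,\chi\circ G$ belong to $\mathcal F(\ba,\bw)$. Lemma \ref{lem:fano} finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
(a) and (b). For $b\ge1$ we have
$\sum_{|I|=b}\binom{\max I}b^{-3}\le\sum_{u\ge b}\binom ub^{-2}\le2$. Hence
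\[
\sum_\fc e^{-\ell(\fc)}\le1+2\sum_{b\ge1}(e-1)^{-2b}\le3 .
\]
Condition on the training sample. The variable $Z_\fc=(y-f_\fc(x))^2-(y-f^*(x))^2$ has mean
$\cE(f_\fc)$, and it satisfies $|Z_\fc|\le4$ and $\mathbb EZ_\fc^2\le16\cE(f_\fc)$. Let
$\bar Z_\fc$ be its average over the validation sample. Bernstein's inequality and a union
bound show that, with probability at least $1-6e^{-\tau}$,
\[
|\bar Z_\fc-\cE(f_\fc)|\le\tfrac12\cE(f_\fc)+20\bigl(\ell(\fc)+\tau\bigr)/n_2
\qquad\text{for all }\fc .
\]
On this event, the definition of $\hat\fc$ gives
\begin{equation}\label{eq:val}
\cE(f_{\hat\fc})\le3\,\cE(f_\fc)+80\bigl(\ell(\fc)+\tau\bigr)/n_2\qquad\text{for all }\fc .
\end{equation}

Put $\eps=2\eps_n$ in (a) and $\eps=2\tilde\eps_n$ in (b). We may assume $\eps<1$. By
monotonicity, $N(\eps)\le N(\eps/\sqrt2)\le n\eps^2/2\le n_1\eps^2$. In (b) we likewise have
$S(\eps)\le n_1\eps^2$. Let $\fc$ be the configuration of Section \ref{sec:error} for this
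$\eps$. Then $f_\fc$ satisfies \eqref{eq:general}, since passing from $n$ to $n_1$ does not
increase $\zeta$.

In (a), the set $I$ is an initial segment, so the first term of $\ell(\fc)$ vanishes. In
(b), that term is at most $3S(\eps)$, because $|I|\le a(\eps)$. In both cases Lemma
\ref{lem:count}(c) gives $\ell(\fc)\le6n_1\eps^2$. Insert this into \eqref{eq:val} and
replace $\tau$ by $\tau+\log7$.

(c) Let $\eps=\tilde\eps_n/2$, so that $N(\eps)+S(\eps)>n\eps^2$. If
$N(\eps)\ge n\eps^2/21$, the proof of Theorem \ref{thm:lower} applies to $\eps/\sqrt{21}$.
Otherwise $S(\eps)\ge n\eps^2/2$ and $S(\eps)\ge20N(\eps)\ge20(a+1)$, where $a=a(\eps)$.
Thus $a\ge1$ and $\log(ed/a)\ge20$.

A random set of $a$ coordinates meets a given one in more than $a/2$ elements with
probability at most $2^a(a/d)^{a/2}$. Hence there is a family of $a$-sets $J$ with pairwise
intersections of size at most $a/2$, whose cardinality has logarithm at least
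$\frac a2\log\frac d{4a}\ge S(\eps)/4$. The functions
\[
G_J=a^{-1/2}\sum_{i\in J}\cos(2\pi x_i)
\]
satisfy $\|G_J\|_4^4\le3$ and $\|G_J-G_{J'}\|_2^2\ge1/2$, so Lemma \ref{lem:fano} applies to
them.

The derivatives $\partial_i^l(\chi\circ G_J)$, $1\le l\le r$, are bounded by $C/\sqrt a$.
Hence $|\chi\circ G_J|_i^2\le C/a$ for $i\in J$, and this seminorm vanishes for $i\notin J$.
Permute the coordinates so that the $a$ weights with $w_i\le\eps^{-2}$ fall on $J$. Then
$b\eps\,\chi\circ G_J$ belongs to the permuted class for a small constant $b$, and the claim
follows.
\end{proof}

\section{Discussion and Conclusions}\label{sec:disc}

For smoothness above $1/2$, one bandwidth per variable is enough to make the Gaussian SVM
minimax optimal on every weighted anisotropic Besov class, with a constant that does not
depend on the sample size, the dimension or the weights. In fixed dimension the exact rate
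holds for every positive smoothness. There it suffices to enlarge the bandwidths of
\cite{HS21} by a factor of order $\sqrt{\log n}$ and to use a smaller power of $n$ for
$\lambda$.

The results have some limits. For $1/2<\amin\le1$, our dimension-free bound needs an
exponentially small $\lambda$. For $\amin\le1/2$ it keeps the factor
$\zeta\le\min\{d,1+\log n\}$, and we have not shown this factor to be necessary. The density
bound $\varrho$ enters linearly, so it must stay bounded as $d$ grows. The constants grow
with $\amax$, which excludes unbounded sequences of smoothness indices. Finally, the
validation procedure searches over many configurations and is not computationally
efficient.

\section*{Appendix}

It remains to prove the univariate estimates used in Section \ref{sec:error}.

\begin{proof}[Proof of Lemma \ref{lem:1d}]
(a) Both spaces contain the constants, so the claim for $k\le r$ follows from
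$\|f-M_if\|_2\le|f|_i$. Let $k>r$. Every $u\in W_2^r[0,1]$ satisfies
\begin{equation}\label{eq:jackson}
\|u-\Pi_ku\|_2\le Ck^{-r}\|u^{(r)}\|_2 .
\end{equation}
For $\mathbb P_k$ this is Jackson's inequality \cite[Chapter 7]{DL93}. For $\mathbb Q_k$,
let $\tilde u$ be the periodic function of mean zero whose $r$-th derivative is the part of
the Fourier series of $u^{(r)}$ with frequencies $|\nu|\ge k$. Then
$\|\tilde u\|_2\le k^{-r}\|u^{(r)}\|_2$. Moreover $(u-\tilde u)^{(r)}\in\mathbb T_k$, so
$u-\tilde u\in\mathbb Q_k$. This proves \eqref{eq:jackson}.

The $K$-functional is bounded by the averaged modulus of smoothness
\cite[Chapter 6, Theorem 2.4 and Lemma 5.1]{DL93}: for $g\in L_2[0,1]$ and
$0<\delta\le1/(4r)$,
\[
\inf_{u\in W_2^r}\bigl(\|g-u\|_2^2+\delta^{2r}\|u^{(r)}\|_2^2\bigr)
\le\frac C\delta\int_0^\delta\|\triangle_h^rg\|_2^2\,dh .
\]
Apply this with $\delta=1/(4rk)$ to the sections of $f$ in the variable $x_i$, and use
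\eqref{eq:jackson}. Integrating over the other variables gives
\[
\|f-\Pi_k^{(i)}f\|_2^2\le\frac C\delta\int_0^\delta\|\triangle^r_{h,i}f\|_2^2\,dh
\le Ck^{-2\alpha_i}|f|_i^2 .
\]

(b) For $\mathbb P_k$, this is Gronwall's theorem \cite{Gro13} that the Lebesgue constants
of the Legendre series have order $\sqrt k$. For $\mathbb Q_k$, it suffices to show that
$\|u\|_\infty\le C\sqrt k\|u\|_2$ for all $u\in\mathbb Q_k$.

Write $u=u_1+u_2$, where $u_1\in\mathbb P_{r+1}$ has mean zero and $u_2\in\mathbb T_k$. The
$l$-th Bernoulli polynomial has Fourier coefficients $-l!\,(2\pi\mathrm i\nu)^{-l}$ for
$\nu\ne0$. Expanding $u_1$ in these polynomials, we can write
\[
\hat u_1(\nu)=\sum_{l=1}^ra_l\,(k/\nu)^l\quad(\nu\ne0),\qquad
\hat u(\nu)=\hat u_1(\nu)\quad(|\nu|\ge k).
\]
For $b=0,\dots,k-1$, the nodes $0$ and $k/(b+jk)$, $1\le j\le r$, lie in $[0,1]$ and are
$(r+1)^{-2}$-separated. Lagrange interpolation gives
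$\max_l|a_l|^2\le C\sum_{j=1}^r|\hat u(b+jk)|^2$. Summing over $b$ yields
\begin{equation}\label{eq:coef}
\max_l|a_l|\le Ck^{-1/2}\|u\|_2 .
\end{equation}
Furthermore, $|\sum_{|\nu|\ge k}(k/\nu)^le^{2\pi\mathrm i\nu x}|\le Ck$. This is clear for
$l\ge2$. For $l=1$ it follows from the uniform boundedness of the partial sums of
$\sum_\nu\sin(2\pi\nu x)/\nu$. So the frequencies $|\nu|\ge k$ contribute at most
$C\sqrt k\|u\|_2$ to $\|u\|_\infty$. The other frequencies contribute at most
$\sqrt{2k}\|u\|_2$.

(c) Let $z=x-1/2$. We use the expansion
$z^l=\sum_{j\ge0}\frac{s^j}{j!}z^{l+2j}e^{-sz^2}$. By \eqref{eq:onb}, the function
$z^be^{-sz^2}$ has squared $H_{(s)}$-norm $b!/(2s)^b$, and on $[0,1]$ it is bounded by
$2^{-b}$. With $(l+2j)!\le2^{l+2j}\,l!\,4^j(j!)^2$ and
$\sqrt{j!}\ge\lfloor j/2\rfloor!$, we get
\begin{equation}\label{eq:mono}
[z^l]_s\le\Bigl(\frac{l!}{s^l}\Bigr)^{1/4}\sum_{j\ge0}\frac{s^{j/2}}{\sqrt{j!}}
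\le\Bigl(\frac{l!}{s^l}\Bigr)^{1/4}(1+\sqrt s)\,e^s .
\end{equation}
Now let $u=\sum_{l\le\kappa}b_lz^l$. The Legendre expansion gives
$\|u\|_\infty\le(\kappa+1)\|u\|_2$. By the Bernstein--Walsh inequality, $u$ is bounded by
$(2+\sqrt5)^\kappa\|u\|_\infty$ on the complex disc $|z|\le1$. Cauchy's estimate then gives
\[
\sum_l|b_l|\le(\kappa+1)^25^\kappa\|u\|_2\le e^{3\kappa}\|u\|_2 .
\]
Together with \eqref{eq:mono}, this proves (c).

(d) For $s\ge1$ we have $(\xi+\omega)^2/(4s)\le\xi^2/2+\omega^2/(2s)$. By
\eqref{eq:fourier}, multiplication by $\cos(\omega x+\varphi)$ therefore maps $H_{(1/2)}$ to
$H_{(s)}$ with norm at most $(2s)^{1/4}e^{\omega^2/(4s)}$. It does not increase the supremum
norm. So for $0\le l\le r$ and $|\omega|\le2\pi k$, \eqref{eq:mono} gives
\[
[z^l\cos(\omega x+\varphi)]_s\le(2s)^{1/8}e^{\omega^2/(8s)}[z^l]_{1/2}
\le Cs^{1/8}e^{5k^2/s}.
\]
Write $u=u_1+u_2$ as in (b). By \eqref{eq:coef}, the monomial coefficients of $u_1$ are at
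most $Ck^r\|u\|_2$, and hence $\|u_2\|_2\le Ck^r\|u\|_2$. Thus $u$ is a linear combination of
the functions in the last display, with coefficients whose absolute values sum to at most
$Ck^{r+1}\|u\|_2$. This proves (d).
\end{proof}

\end{document}
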